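# When Do Best Response Dynamics Forget Their Initial State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly monotone variational inequality, best response dynamics are input-to-state stable under cost disturbances. We ask whether two trajectories exposed to the same disturbance also converge to each other. On every positively curved feasible set of dimension at least two, the worst-case exponential rate is exactly $1-\chi/2$. The number $\chi$ is infinite unless the cost is a gradient, in which case it is determined by a linear matrix inequality in one scalar function. If $\chi>2$, a smooth periodic disturbance makes the dynamics bistable. In congestion games with $k\ge3$ routes and convex constraints, polynomial delays of degree $p$ guarantee a unique attracting periodic flow exactly when $(k-2)(p-1)\le2$.

## I. INTRODUCTION

Best response dynamics describe a population that drifts toward its currently cheapest strategies [1]. They converge to equilibrium in monotone population games [2]. Chen, Kizilkale and Arcak [3] extended this to monotone variational inequalities on compact convex sets, so that the population may be subject to additional constraints. Under strong monotonicity they also bounded the effect of a time-varying cost disturbance, and they simulated a congestion game with periodic delays. Later work treats the discrete iteration [4] and inexact responses on polytopes [5]. Harks [6] found the exact class of costs for which regularized dynamics are stable in all atomic splittable congestion games.

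These results compare a trajectory with an equilibrium. They leave open whether a given disturbance has a well-defined long-run effect. If delays follow the same pattern every day, does traffic settle into a single daily pattern, or does the outcome depend forever on the initial flows?

Convergence to a single periodic response is called *entrainment*. It follows from contraction [7], [8], but not from global stability under each constant input [9]. Contraction is known for certain games with Lipschitz best response maps [10], and for natural gradient flows in Hessian metrics [11]. Neither result applies to the set-valued best response of [3]. For affine costs with a symmetric positive definite matrix, contraction follows from the theory of monotone evolutions [12]. Symmetry also matters for uniqueness in reflection problems and differential variational inequalities [13], [14]. We know of no earlier exact criterion for best response dynamics.

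Our first contribution is such a criterion. We attach a number $\chi$ to the cost and the feasible set, and show that trajectories approach each other at every rate below $1-\chi/2$. On positively curved sets this rate is optimal, and $\chi>2$ leads to bistability. On these sets, *every* smooth strongly monotone cost that is not a gradient fails to entrain to some periodic disturbance.

Our second contribution is a sharp threshold for constrained congestion games. Entrainment is guaranteed up to cubic delays with three routes, up to quadratic delays with four routes, and only for degree one with five or more routes.

Section II fixes the setting. Section III proves the contraction estimate, and Section IV proves that it is exact. Section V treats congestion games, and Section VI lists what remains open.

## II. PRELIMINARIES

### A. Best response dynamics with cost disturbances

Let $K$ be compact and convex, with diameter $D_K$. Following [3], we study

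$$\dot x\in\beta\big(F(x)+\Delta(t)\big)-x,\qquad \beta(\pi)=\arg\min_{u\in K}u^T\pi,\tag{1}$$

where the cost disturbance $\Delta$ is bounded and measurable. Absolutely continuous solutions exist from every point of $K$ [15]. They remain in $K$ and have speed at most $D_K$.

Components of the cost normal to the affine hull of $K$ do not affect (1). We use orthonormal coordinates on this hull, so that $K$ is a *convex body*: a compact convex subset of $\mathbb R^d$ with nonempty interior. Throughout, $F$ is $C^3$ near $K$ and strongly monotone. That is, $G=DF$ satisfies $w^TG(x)w\ge c\|w\|^2$ on $K$ for some $c>0$.

We write $G'(x)[v]$ for the derivative of $G$ in direction $v$, and fix $\Lambda$ with $\|G'(x)[v]\|\le\Lambda\|v\|$ on $K$. We call $F$ *potential* if $G$ is symmetric on $K$. Convergence of sets is in the Hausdorff distance.

We will use the gap function of [2], [3]. Put $\pi=F(x)+\Delta$ and $V=x^T\pi-\min_{u\in K}u^T\pi\ge0$. If $\Delta$ is Lipschitz, the envelope theorem gives, for almost every $t$,

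$$\dot V=-V-\dot x^T\dot\pi\le-V-c\|\dot x\|^2+\|\dot\Delta\|\,\|\dot x\|.\tag{2}$$

### B. Entrainment and bistability

**Definition 1 (Forgetting rate).** The forgetting rate $\rho^*(K,F)$ is the supremum of the real numbers $\rho$ for which there is a constant $C$ such that

$$\|x(t)-y(t)\|\le Ce^{-\rho t}\|x(0)-y(0)\|,\qquad t\ge0,\tag{3}$$

for every $\Delta$ and all solutions $x,y$ of (1). If there is no such number, $\rho^*=-\infty$.

**Definition 2 (Entrainment / Bistability).** Let $\Delta$ have period $\tau$. The dynamics *entrain* if all solutions converge to one $\tau$-periodic solution. They are *bistable* if there are disjoint closed balls $B_1,B_2\subset\operatorname{int}K$ such that every solution with $x(0)\in B_j$ has $x(\tau)\in\operatorname{int}B_j$.

Bistability excludes entrainment, and it survives small changes of the data.

**Lemma 1 (Persistence).** *Let $(K,F,\Delta)$ be bistable with period $\tau$. Suppose that $K_m\to K$, that $F_m\to F$ uniformly near $K$, and that the $\tau$-periodic disturbances $\Delta_m$ converge to $\Delta$ in $L^1[0,\tau]$. Then $(K_m,F_m,\Delta_m)$ is bistable, with the same balls, for all large $m$.*

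*Proof.* The balls lie in $\operatorname{int}K_m$ for large $m$. If the claim fails, then along a subsequence and for one $j$ there are solutions with $x_m(0)\in B_j$ and $x_m(\tau)\notin\operatorname{int}B_j$. Along a further subsequence, $x_m\to x$ uniformly, and $u_m=x_m+\dot x_m$ converges weak-$*$ in $L^\infty$ to $u=x+\dot x$, with $u(t)\in K$ almost everywhere.

The costs $\pi_m=F_m(x_m)+\Delta_m$ converge in $L^1$ to $\pi=F(x)+\Delta$. Passing to the limit in $\int u_m^T\pi_m=\int\min_{v\in K_m}v^T\pi_m$ gives $u\in\beta(\pi)$ almost everywhere. Thus $x$ solves (1), with $x(0)\in B_j$ and $x(\tau)\notin\operatorname{int}B_j$. This is a contradiction. ∎

## III. CONTRACTION OF BEST RESPONSE DYNAMICS

For a potential cost, measure the difference between nearby trajectories in the metric $G$. The best response term cannot increase its squared length, and the term $-x$ reduces it at rate $2$. However, the metric changes as the state moves. The next definition measures how much stretching this can sustain.

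**Definition 3 (Distortion).** A *loop* is a periodic Lipschitz curve $y$ in $K$ with $y+\dot y\in K$ almost everywhere. If $F$ is potential, define

$$\lambda(x,v)=\max_{e\ne0}\frac{e^TG'(x)[v]\,e}{e^TG(x)\,e},\qquad \chi(K,F)=\sup\frac1\tau\int_0^\tau\lambda(y,\dot y)\,dt,$$

where the supremum is over all loops $y$ and $\tau$ is the period of $y$. If $F$ is not potential, set $\chi(K,F)=+\infty$.

For potential costs, $0\le\chi\le\Lambda D_K/c$. The distortion has a dual description, which we obtain by the argument used for Mañé's critical value [16].

**Lemma 2 (Scalar certificate).** *If $F$ is potential, $\chi(K,F)$ is the infimum of the numbers $a$ for which some smooth scalar function $\varphi$ satisfies*

$$G'(x)[u-x]+\big(\nabla\varphi(x)^T(u-x)\big)G(x)\preceq a\,G(x)\qquad\forall x,u\in K.\tag{4}$$

*Proof.* Put $\ell(x,u)=\lambda(x,u-x)$. Then (4) says that $\ell(x,u)+\nabla\varphi(x)^T(u-x)\le a$. Integration along a loop gives $\chi\le a$.

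For the converse, take a compact convex neighborhood $K^+$ of $K$ on which $\ell$ is defined and is $L$-Lipschitz in $x$. For $x\in K^+$ let

$$\psi(x)=\sup_{T\ge0,\ u(\cdot)}\int_0^T\big(\ell(z,u)-\chi\big)\,dt,\qquad \dot z=u-z,\quad z(0)=x,$$

where $u$ is measurable with values in $K$.

Trajectories with the same control and initial states $x,x'$ differ by $e^{-t}(x-x')$, so their integrals differ by at most $L\|x-x'\|$. The periodic extension of any control on $[0,T]$ generates the loop $y(t)=\int_0^\infty e^{-s}u(t-s)\,ds$, whose integral is nonpositive. Hence $\psi$ is finite and $L$-Lipschitz.

Applying a constant control $u$ for a time $h$ gives $\psi(x)\ge\int_0^h(\ell-\chi)\,dt+\psi(z(h))$. At every point of differentiability, therefore,

$$\ell(x,u)+\nabla\psi(x)^T(u-x)\le\chi\qquad\forall u\in K.$$

Mollifying $\psi$ at scale $\epsilon$ gives (4) with $a=\chi+2L\epsilon$. ∎

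**Theorem 1.** *Let $F$ be potential and let $\rho<1-\chi(K,F)/2$. Then (3) holds on $K$ and on every compact convex subset of $K$, with a common constant.*

*If $\rho>0$, the dynamics on each of these sets entrain to every periodic disturbance. In this case, solutions $x,y$ driven by different disturbances $\Delta,\Delta'$ satisfy*

$$\|x(t)-y(t)\|\le Ce^{-\rho t}\|x(0)-y(0)\|+C'\|\Delta-\Delta'\|_\infty^{1/2}.\tag{5}$$

*Proof.* Choose $\varphi$ satisfying (4) with $a=2-2\rho>\chi$. For two solutions with the same feasible set and disturbance, put

$$w=x-y,\qquad x_s=y+sw,\qquad A=\int_0^1G(x_s)\,ds,\qquad Q=w^TAw.$$

Then $Aw=F(x)-F(y)$. Adding the optimality inequalities of the two best responses gives $(w+\dot w)^TAw\le0$. Since $A$ is symmetric,

$$\dot Q\le-2Q+\int_0^1w^TG'(x_s)[\dot x_s]\,w\,ds.\tag{6}$$

By convexity, $x_s+\dot x_s\in K$. Thus (4) bounds the integrand by

$$\Big(a-\frac{d}{dt}\varphi(x_s)\Big)\,w^TG(x_s)w.$$

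The first factor is uniformly bounded, and $|w^TG(x_s)w-Q|\le(\Lambda/c)\|w\|Q$. With $\bar\varphi=\int_0^1\varphi(x_s)\,ds$ we obtain

$$\frac{d}{dt}\big(e^{\bar\varphi}Q\big)\le\big(-2\rho+2C_1\|w\|\big)e^{\bar\varphi}Q$$

for a constant $C_1$. Since $e^{\bar\varphi}Q$ is uniformly comparable to $\|w\|^2$,

$$\|w(t)\|\le C\exp\Big(-\rho t+C_1\int_0^t\|w\|\Big)\|w(0)\|.\tag{7}$$

As $\|w\|\le D_K$, solutions are unique, and on bounded time intervals they are Lipschitz in the initial state.

To remove the integral in (7), fix $t$ and divide the segment from $y(0)$ to $x(0)$ into $N$ equal pieces. Solutions from consecutive division points remain $O(1/N)$ apart on $[0,t]$. Apply (7) to each such pair, add the results, and let $N\to\infty$. This proves (3). If $\rho>0$ and $\Delta$ is periodic, an iterate of the period map is a contraction, and entrainment follows.

For (5), put $\delta=\|\Delta-\Delta'\|_\infty$. With different disturbances, the right side of (6) gains at most $2D_K\delta$. Two solutions with a common initial state therefore separate by at most $C_2\sqrt\delta$ within one time unit.

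For each integer $0\le j\le t$, let $x^j$ start from $y(j)$ at time $j$ and be driven by $\Delta$. For $j+1\le t$, (3) gives

$$\|x^j(t)-x^{j+1}(t)\|\le CC_2e^{-\rho(t-j-1)}\sqrt\delta.$$

Also $\|x^{\lfloor t\rfloor}(t)-y(t)\|\le C_2\sqrt\delta$, and (3) bounds $\|x(t)-x^0(t)\|$. Summing proves (5). ∎

**Remark 1.** Inequality (4) is linear in $(\varphi,a)$, and on a polytope it suffices to let $u$ range over the vertices. It certifies contraction in the metric $e^\varphi G$. The next section shows that, on a positively curved set, no other method can give a better rate.

## IV. EXACTNESS AND BISTABILITY ANALYSIS

Call a convex body *round* if its boundary is $C^2$ with positive curvature. We use three standard facts [17]:

- Round bodies are dense among convex bodies.
- On a round body, $\beta$ is single-valued and $C^1$ away from $0$, and it maps each sphere centered at $0$ onto $\partial K$.
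- A round body has a radius $R>0$ such that, for every $g\ne0$, it contains the ball of radius $R$ centered at $\beta(g)+Rg/\|g\|$.

We regard $\Delta$ as a control acting on two trajectories at once. A very large perceived cost sends both toward the same point. A perceived cost that nearly vanishes at $y$ sends $y$ toward any chosen boundary point, while $x$ heads approximately for $\beta(F(x)-F(y))$. Fast switching mixes these two options.

**Definition 4 (Steerable pair).** For a round body $K$ and $g\ne0$, let

$$W(g)=\operatorname{conv}\big(\{(b,b):b\in K\}\cup\{(\beta(g),b):b\in K\}\big)\subset\mathbb R^{2d}.$$

A pair of $C^1$ curves $x,y:[0,T]\to\operatorname{int}K$ is *steerable* if, at every time,

$$x\ne y\qquad\text{and}\qquad(x+\dot x,\ y+\dot y)\in\operatorname{int}W\big(F(x)-F(y)\big).$$

The convex set $W(g)$ depends continuously on $g$. Hence steerability is preserved by small $C^1$ changes of the curves.

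**Lemma 3 (Steering).** *Let $(x,y)$ be steerable and let $\epsilon>0$. There is a piecewise continuous disturbance for which the solutions from $x(0)$ and $y(0)$ are unique on $[0,T]$ and remain within $\epsilon$ of $x$ and $y$.*

*Proof.* Let $P_\eta$ be the union of the spheres of radii $\eta$ and $1/\eta$ about $0$. By continuity and scale invariance of $\beta$,

$$\operatorname{conv}\{(\beta(\pi+g),\beta(\pi)):\pi\in P_\eta\}\to W(g)\qquad\text{as }\eta\to0,$$

uniformly for $g$ in compact sets avoiding $0$. For small $\eta$, the pair $(x,y)$ is therefore a trajectory of the convexification of the control system

$$\dot{\hat x}=\beta\big(\pi+F(\hat x)-F(\hat y)\big)-\hat x,\qquad\dot{\hat y}=\beta(\pi)-\hat y,\qquad\pi\in P_\eta.\tag{8}$$

We may also assume that $2\eta<\|F(\hat x)-F(\hat y)\|<1/(2\eta)$ near the given curves. There both arguments of $\beta$ have norm at least $\eta$, so (8) is Lipschitz in the state.

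We now use the Filippov–Ważewski relaxation theorem [18]. For a continuous control system that is Lipschitz in the state and has a compact control set, it says that every convexified trajectory on $[0,T]$ is a uniform limit of ordinary trajectories with the same initial state. Approximating measurable controls by step functions, we obtain a piecewise constant $\pi$ whose trajectory $(\hat x,\hat y)$ is as close to $(x,y)$ as we wish.

Set $\Delta(t)=\pi(t)-F(\hat y(t))$. Then $\hat x$ and $\hat y$ solve (1). Their perceived costs are bounded away from zero, so (1) is a Lipschitz differential equation near each of them. This gives uniqueness. ∎

**Lemma 4 (Small separations).** *Let $K$ be round. Let $y,w$ be $C^1$ curves on $[0,T]$ such that, at every time,*

$$y\in\operatorname{int}K,\qquad y+\dot y\in\operatorname{int}K,\qquad(w+\dot w)^TG(y)w<0.\tag{9}$$

*Then $(y+rw,\,y)$ is steerable for all sufficiently small $r>0$.*

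*Proof.* Put $u=y+\dot y$, $h=w+\dot w$, and

$$g=F(y+rw)-F(y)=rG(y)w+O(r^2).$$

By (9), there is $\sigma>0$ such that $h^Tg/\|g\|\le-\sigma$ for all $t$ and all small $r$. Fix $s>0$ with $s\max_t\|h\|^2<2R\sigma$. Then $b_1=\beta(g)-sh$ lies in $\operatorname{int}K$, because

$$\big\|sh+Rg/\|g\|\big\|^2\le R^2-2sR\sigma+s^2\|h\|^2<R^2.$$

Put $\theta=r/s$ and $b_2=(u-\theta b_1)/(1-\theta)$. For small $r$, we have $\theta\in(0,1)$ and $b_2\in\operatorname{int}K$ at all times. Moreover,

$$(u+rh,\ u)=\theta\,(\beta(g),b_1)+(1-\theta)\,(b_2,b_2).$$

The right side is an invertible affine function of $(b_1,b_2)$ that maps $K\times K$ into $W(g)$. Hence $(u+rh,u)\in\operatorname{int}W(g)$. ∎

Steering is only approximate. To keep its errors from accumulating, we insert two short pauses in each period. They erase the errors by finite-time capture, as in sliding mode control [19].

**Lemma 5 (Closing the cycle).** *If a steerable pair returns to its initial state at time $T>0$, then (1) is bistable for some smooth periodic disturbance.*

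*Proof.* We first prove the capture property. Fix $\xi\in\operatorname{int}K$, put $2\kappa=\operatorname{dist}(\xi,\partial K)$, and apply the constant disturbance $-F(\xi)$. The gap is continuous, vanishes at $\xi$, and satisfies $V(x)\ge c\|x-\xi\|^2$. By (2), a solution starting close enough to $\xi$ stays within $\kappa$ of it.

While $x\ne\xi$, the perceived cost is nonzero, so $x+\dot x\in\partial K$ and $\|\dot x\|\ge\kappa$. Then (2) gives $\dot V\le-c\kappa^2$. Thus, for every $h>0$, all solutions from some neighborhood of $\xi$ reach $\xi$ by time $h$ and stay there.

Now let $(\xi,\zeta)$ be the initial and final state of the steerable pair $(x,y)$. Choose $0<\delta<\|\xi-\zeta\|$ so small that

$$\big(x(t),\ y(t)+(1-t/T)(\zeta'-\zeta)\big)\tag{10}$$

is steerable whenever $\|\zeta'-\zeta\|\le\delta$.

Put $h_2=\delta/D_K$, and let $\mathcal N$ be a neighborhood that is captured at $\xi$ in time $h_2$. Since speeds are at most $D_K$, there are $h_1>0$ and a closed ball $B_1\subset\operatorname{int}K$ about $\xi$ such that every solution from $B_1$, under any disturbance, lies in $\mathcal N$ at time $h_1$. Then choose a closed ball $B_2\subset\operatorname{int}K$ about $\zeta$, disjoint from $B_1$, that is captured at $\zeta$ in time $h_1$.

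One period consists of three phases.

1. Apply $-F(\zeta)$ for time $h_1$. This sends $B_1$ into $\mathcal N$ and all of $B_2$ to $\zeta$.
2. Apply $-F(\xi)$ for time $h_2$. This sends $\mathcal N$ to $\xi$. A solution from $\zeta$ stays within $\delta$ of $\zeta$, so its perceived cost does not vanish and it is unique. Call its endpoint $\zeta'$.
3. Apply Lemma 3 to (10), sending $\xi$ into $\operatorname{int}B_1$ and $\zeta'$ into $\operatorname{int}B_2$.

The resulting periodic system is bistable. By Lemma 1, it remains bistable after a sufficiently fine mollification of the disturbance. ∎

**Theorem 2 (Exact rate).** *Let $K\subset\mathbb R^d$ be round, with $d\ge2$. Then*

$$\rho^*(K,F)=1-\tfrac12\chi(K,F).$$

*If $\chi(K,F)>2$, and in particular if $F$ is not potential, some smooth periodic disturbance makes (1) bistable.*

*Proof.* Fix a real number $a<\chi$. We construct a $\tau$-periodic curve $y$ and a curve $w$ that satisfy (9) and

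$$w(t+\tau)=e^{(a/2-1)\tau}w(t).\tag{11}$$

*Potential costs.* Take a loop on which $\lambda$ has mean greater than $a$. After mollifying it in time and shrinking it slightly toward an interior point, we may assume that it is smooth and that $y$ and $y+\dot y$ lie in $\operatorname{int}K$.

Choose a step function $e(t)$ of unit vectors for which the quotient in Definition 3 still has mean greater than $a$. Since $d\ge2$, the sphere is connected, so we can replace the jumps by fast smooth transitions and make $e$ periodic. The quotient is bounded, so its mean remains greater than $a$.

Normalize $e$ by $e^TG(y)e=1$. Let $q=e^TG'(y)[\dot y]e$, and let $\bar q>a$ be its mean. For a positive scalar function $s$ and $w=se$, differentiation of $w^TG(y)w=s^2$ gives

$$(w+\dot w)^TG(y)w=s^2\Big(1+\frac{\dot s}{s}-\frac q2\Big).$$

Choose $\dot s/s=(q-\bar q+a)/2-1$. The right side becomes $s^2(a-\bar q)/2<0$, and (11) holds.

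*Nonpotential costs.* There is an interior point $z$ at which $G(z)$ is not symmetric. In a basis that is orthonormal for its symmetric part, two of the basis vectors satisfy

$$e_1^TG(z)e_2=-e_2^TG(z)e_1=\mu>0.$$

Take $y\equiv z$ and $w=e^{(a/2-1)t}(e_1\cos\omega t+e_2\sin\omega t)$. Then

$$(w+\dot w)^TG(z)w=e^{(a-2)t}\Big(\frac a2-\mu\omega\Big).$$

This is negative for large $\omega$, and (11) holds with $\tau=2\pi/\omega$.

In either case, apply Lemmas 4 and 3 on $[0,N\tau]$. For every integer $N\ge1$, they give a disturbance and two solutions whose distance is multiplied by at least $\frac12e^{(a/2-1)N\tau}$ over this interval. Hence $\rho^*\le1-a/2$. Letting $a\uparrow\chi$ gives $\rho^*\le1-\chi/2$, and Theorem 1 gives equality when $\chi$ is finite.

If $\chi>2$, take $a=2$. Then $w$ is periodic, so the pair $(y+rw,y)$ of Lemma 4 returns to its initial state. Lemma 5 completes the proof. ∎

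The same threshold governs an arbitrary feasible set, such as a simplex, once additional constraints are allowed.

**Corollary 1.** *Let $X\subset\mathbb R^d$ be a convex body, with $d\ge2$.*

*(a) If $\chi(X,F)<2$, the dynamics entrain to every periodic disturbance on every compact convex $K\subseteq X$.*

*(b) If $\chi(X,F)>2$, there are polytopes $K\subset X$, arbitrarily close to $X$, on which a smooth periodic disturbance causes bistability.*

*(c) Among the convex bodies $K\subseteq X$ with $\chi(K,F)>2$, those admitting such a disturbance form an open dense set.*

*Proof.* Part (a) is contained in Theorem 1.

As in the proof of Theorem 2, the inequality $\chi(X,F)>2$ has one of two witnesses. One is a smooth loop with $y$ and $y+\dot y$ in a compact subset of $\operatorname{int}X$. The other is an interior point at which $G$ is not symmetric. Either witness remains valid for all convex bodies close to $X$.

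Choose such a body that is round and lies in $\operatorname{int}X$. Apply Theorem 2, and then use Lemma 1 to replace the body by a nearby polytope. This proves (b). Applying (b) to each $K$ gives density in (c), and Lemma 1 gives openness. ∎

The input-to-state bound of [3] involves the speed $\|\dot\Delta\|_\infty$. When this speed is small, only the symmetry of $G$ matters.

**Theorem 3 (Slow disturbances).** *Let $X\subset\mathbb R^d$ be a convex body, with $d\ge2$. The following are equivalent.*

*(i) $F$ is potential on $X$.*

*(ii) There is $\nu>0$ such that, on every compact convex $K\subseteq X$, the dynamics entrain to every periodic Lipschitz disturbance with $\|\dot\Delta\|_\infty\le\nu$.*

*Under (i), any $\nu>0$ with $\Lambda\nu<2c^2$ will do.*

*Proof.* Assume (i). By (2),

$$\dot V\le-c\|\dot x\|^2+\nu\|\dot x\|\le\frac{\nu^2}{c}-\nu\|\dot x\|.$$

Since $V\ge0$, every solution satisfies $\int_0^t\|\dot x\|\le V(0)/\nu+\nu t/c$. Inequality (6) gives

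$$\dot Q\le\Big(-2+\frac{\Lambda}{2c}\big(\|\dot x\|+\|\dot y\|\big)\Big)Q.$$

Hence $Q(t)\le Ce^{-(2-\Lambda\nu/c^2)t}Q(0)$, with $C$ independent of the initial states. An iterate of the period map is a contraction, which proves (ii).

If (i) fails, take an interior point $z$ at which $G(z)$ is not symmetric. By Theorem 2, the cost $\xi\mapsto G(z)\xi$ on the closed unit ball $\mathbb B$ is bistable under some smooth periodic $\Delta_1$. Put

$$K=z+\epsilon\mathbb B,\qquad\Delta=-F(z)+\epsilon\Delta_1.$$

In the variable $\xi=(x-z)/\epsilon$, we obtain best response dynamics on $\mathbb B$ with disturbance $\Delta_1$ and cost $(F(z+\epsilon\xi)-F(z))/\epsilon$. This cost converges locally uniformly to $G(z)\xi$. By Lemma 1 the system is bistable for small $\epsilon$, while $\|\dot\Delta\|_\infty=O(\epsilon)$. Thus (ii) fails. ∎

**Remark 2.** The projected dynamics, with which [3] compares (1), satisfy (3) with $C=1$ and $\rho=c$ under every disturbance, because the normal cone is monotone. The two methods have the same equilibria, but only the projected dynamics always forget their initial state.

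## V. APPLICATIONS

### A. Congestion games with convex constraints

Let $K\subset\mathbb R^n_+$ be a compact convex set of link flows, of dimension $d\ge1$, and let $F(x)=(\Phi_1(x_1),\dots,\Phi_n(x_n))$. For a real number $p\ge1$, assume that the delays are $C^3$ and satisfy, at all feasible flows,

$$\Phi_i'(s)>0,\qquad\Phi_i''(s)\ge0,\qquad s\,\Phi_i''(s)\le(p-1)\Phi_i'(s).\tag{12}$$

**Theorem 4.** *Under (12), $\chi(K,F)\le(d-1)(p-1)$, whatever the number of links. For $d\ge2$, this bound is approached on the probability simplex of $d+1$ parallel links, as $\epsilon\downarrow0$, by the delays*

$$\Phi_1(s)=\dots=\Phi_d(s)=(s+\epsilon)^p,\qquad\Phi_{d+1}(s)=\epsilon s.\tag{13}$$

*Proof.* The form $G(x)$ is the restriction of $\operatorname{diag}(\Phi_i'(x_i))$ to the tangent space of $K$. For $u\in K$ we have $u_i\ge0$, so

$$\Phi_i''(x_i)(u_i-x_i)\ge-(p-1)\Phi_i'(x_i).$$

Thus the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $G(x)^{-1}G'(x)[u-x]$ are all at least $-(p-1)$. Choose $\varphi=-\log\det G$. Then $\nabla\varphi(x)^T(u-x)=-\sum_j\lambda_j$, and

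$$\lambda(x,u-x)+\nabla\varphi(x)^T(u-x)=-\sum_{j=2}^d\lambda_j\le(d-1)(p-1).$$

Lemma 2 gives the bound.

For (13), use the coordinates $x_1,\dots,x_d$. This is permitted because $\lambda$ is unchanged when $G$ is expressed, as a quadratic form, in other affine coordinates. In these coordinates,

$$G_{ii}(x)=p(x_i+\epsilon)^{p-1}+\epsilon.$$

Consider the loop of period $d$ in which $y+\dot y$ puts all traffic on link $i$ during $[i-1,i)$, for $i=1,\dots,d$. Each of $y_1,\dots,y_d$ is positive and decays at rate one for $d-1$ time units. By periodicity, $y_i$ grows by the factor $e^{d-1}$ during its own interval.

Using the $i$th coordinate vector in Definition 3 gives

$$\int_{i-1}^i\lambda(y,\dot y)\,dt\ge\log\frac{G_{ii}(y(i))}{G_{ii}(y(i-1))}\longrightarrow(d-1)(p-1)\qquad\text{as }\epsilon\downarrow0.$$

Averaging over $i$ proves the claim. ∎

**Corollary 2 (Degree threshold).** *Fix integers $k\ge3$ and $p\ge1$. Consider networks in which a unit demand is split over $k$ routes. Let the link delays be polynomials of degree at most $p$, with nonnegative coefficients and a positive linear coefficient. The link flows entrain for all such networks and delays, all closed convex constraints, and all periodic disturbances of the link delays if and only if*

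$$(k-2)(p-1)\le2.$$

*Proof.* Let $M$ be the link-route incidence matrix. A route flow $u$ minimizes $u^TM^T\pi$ over the feasible set exactly when $Mu$ minimizes $(Mu)^T\pi$ over its image. Link flows therefore follow (1) on a subset of $\mathbb R^n_+$ of dimension at most $k-1$.

If $p=1$, then $\chi=0$. If $p\ge2$ and $\Phi(s)=\sum_ja_js^j$, then

$$(p-1)\Phi'(s)-s\Phi''(s)=\sum_{j=1}^p j(p-j)a_js^{j-1}\ge(p-1)a_1>0.$$

By compactness, (12) holds with some $p'\in[1,p)$ in place of $p$. When $(k-2)(p-1)\le2$, Theorem 4 gives $\chi<2$, and Theorem 1 gives entrainment.

When $(k-2)(p-1)>2$, the delays (13) with $d=k-1$ and small $\epsilon$ have $\chi>2$. Corollary 1(b) gives bistability. ∎

In particular, three parallel routes with delays of degree at most four can be bistable under finitely many linear constraints.

**Remark 3.** The constraints are essential in this example. On the full simplex of parallel links with strictly increasing delays, let $u,v$ be best responses at $x,y$, and put $I=\{i:x_i>y_i\}$. Suppose that $u$ uses a link in $I$. At $y$, that link is strictly cheaper than every link outside $I$, so $v$ is supported in $I$.

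In all cases, then, $\sum_{i\in I}(u_i-v_i)\le0$. Differentiating $\sum_i(x_i-y_i)^+$ gives

$$\|x(t)-y(t)\|_1\le e^{-t}\|x(0)-y(0)\|_1.$$

Thus constraints that remove an arbitrarily thin layer of the simplex can turn a contracting system into a bistable one.

### B. The networks of Chen, Kizilkale and Arcak

The congestion game in [3, Section V-B] has an affine cost with a symmetric positive definite matrix, so $\chi=0$. Under the periodic cost disturbance simulated there, all trajectories converge to one periodic orbit. This remains true at any amplitude and under any convex constraints.

The traffic light network in [3, Section V-A] behaves differently. On the tangent plane of the simplex, its Jacobian is nonzero and skew-symmetric. Adding a delay $cx_i$ to each route makes the cost strongly monotone, so the input-to-state bound of [3] applies. The cost is still not potential. By Corollary 1, however large $c$ is, there are constraints and a smooth periodic disturbance under which this network is bistable.

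## VI. CONCLUSIONS AND FUTURE WORK

On a round feasible set of dimension at least two, best response dynamics forget their initial state exponentially, uniformly over cost disturbances, exactly when the cost is potential and its distortion is below two. Above that value, they can retain information about the initial state forever. The threshold also determines which polynomial degrees guarantee entrainment in constrained congestion games.

Two cases are not settled here. At $\chi=2$ the forgetting rate on a round body is zero, and we do not decide whether a slower form of entrainment holds. On one prescribed polytope, $\chi<2$ is sufficient but, as Remark 3 shows, not necessary. It would be useful to know how many linear constraints are needed to produce bistability for a given cost.
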